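# An Almost Linear Time Hybrid Factored Frontier Algorithm for Dynamic Bayesian Networks of Bounded In-Degree and Domain Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hybrid Factored Frontier algorithm (HFF) of Palaniappan, Akshay, Liu, Genest and Thiagarajan performs approximate inference in a Dynamic Bayesian Network (DBN). It tracks the marginals of the $n$ variables together with $\sigma$ global states, called spikes. Its cost per time slice grows as $n\sigma^2$. Current fast matrix multiplication would lower the exponent of $\sigma$ to $25/16$.

We show that the exponent can be brought arbitrarily close to 1. For every fixed domain size $K$, in-degree $D$ and $\epsilon>0$, a deterministic algorithm produces exactly the output of HFF on $T$ slices in $O(T(n+\sigma^{1+\epsilon}))$ arithmetic operations. Up to $\epsilon$, this is the worst case size of the output. Under the same assumptions, exact inference takes $O(K^{(1+\epsilon)n})$ operations per slice, whatever the treewidth of the DBN. The hidden constants are very large, and the results are asymptotic.

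## 1. Introduction

DBNs give compact descriptions of stochastic systems with many interacting components, such as biochemical pathways [4]. With $n$ variables of $K$ values each, the distribution at one time point has $K^n$ entries. The Factored Frontier algorithm (FF) [2] and the Boyen-Koller algorithm [3] replace this distribution by a product of small ones, and so lose correlations.

HFF [1] recovers some of these correlations by storing weights for $\sigma$ selected states. Its main theorem [1, Theorem 2] has three parts. The algorithm ranges from FF to exact inference as $\sigma$ grows from $0$ to $K^n$. Its marginals agree with those of an exact step from the previous belief state. Finally, it runs in time
$$O\big(T\cdot n\cdot(\sigma^2+K^{D+1})\big),$$
where $D$ bounds the number of parents. The quadratic term arises because every old spike contributes to every new one.

For fixed $K$, $D$ and $\epsilon>0$, we replace this bound by
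$$O\big(T\cdot(n+\sigma^{1+\epsilon})\big)$$
without changing any number that HFF outputs (Theorem 5). The cost of the spikes becomes almost linear and is no longer multiplied by $n$. As in [1], an arithmetic operation has unit cost.

The method is as follows. We view the transition matrix between two spike sets as a network of tables joined by wires. If few wires crossed some balanced cut, the matrix would be a short sum of Kronecker products, which can be applied one factor at a time. In general there is no such cut, but an algebraic identity lets us create one. It writes a pair of wires as a sum of two terms. The first is very thin across the cut, and the second is slightly thinner across a different cut. A potential argument shows that the second outcome cannot keep recurring.

### 1.1. Related work

Exact inference by the frontier algorithm or by variable elimination is exponential in the width of an elimination order [2, 5]. For bounded in-degree this width can exceed $n$ by a constant fraction. Almost linear cost is classical when the variables evolve separately [6], since the transition matrix is then a Kronecker product and Yates's method applies [7].

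The best general bound we know for the spike update comes from matrix multiplication. The update is an instance of the Kruskal operator (see [8]), and reduces to multiplying a $\sqrt\sigma\times\sigma$ matrix by a $\sigma\times\sqrt\sigma$ matrix. The bound $\omega(1,2,1)\le25/8$ of [9, 10], which builds on [11], then gives the exponent $25/16$. This route cannot go below $3/2$, the exponent of the size of the two matrices. Austrin, Kaski and Kubjas [8] prove the same barrier for evaluating the Kruskal operator by a single tensor network. Our algorithm uses sums of differently shaped networks and lies outside their model.

The closest work concerns *closed* networks, whose value is a single number. Sheshadri [12, Section 9.2] quotes from other manuscripts two fast algorithms for contracting such networks when their degree is small. That account prompted our approach, as did the use of a main term and a correction for higher order matrix products in [13]. We have not seen the manuscripts quoted in [12], and Lemmas 1 and 2 may overlap with them. We claim no priority for the closed case and use no result from these papers.

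The closed case is already strong. As a special case of Proposition 4, it counts the solutions of a 3-CNF formula with linearly many clauses in subexponentially many operations, contrary to the exponential time hypothesis [14]. We therefore prove everything from first principles. Our contribution is the version with input and output indices, at a cost almost equal to the length of the vector, and its application to HFF. The vector is not a table of small degree, so the statement for closed networks does not cover this version.

The shape of Lemma 1 was suggested by the induced matching decompositions of Alon, Moitra and Sudakov [15]. Its proof is a form of the classical exchange relations in exterior algebra [16]. The potential argument is modelled on the proof of Szemerédi's regularity lemma [17].

### 1.2. Plan of the paper

Section 2 recalls DBNs and HFF. Section 3 develops the multiplication procedure, gives the algorithm and the main theorem, and ends with an error analysis. Section 4 treats exact inference, and Section 5 discusses limitations.

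## 2. DBNs and hybrid belief states

The variables $X_1,\dots,X_n$ take values in a set $V$ of size $K\ge2$. Variable $i$ has a set $\hat i$ of at most $D$ parents in the preceding slice, and a conditional probability table (CPT) $C_i^t(x\mid\mathbf v_{\hat i})$. The initial distribution is $P^0(\mathbf u)=\prod_iC_i^0(\mathbf u_i)$. Subsequently $P^t=\mathcal T_tP^{t-1}$, where
$$(\mathcal T_tf)(\mathbf u)=\sum_{\mathbf v\in V^n}f(\mathbf v)\prod_iC_i^t(\mathbf u_i\mid\mathbf v_{\hat i}).$$
Logarithms are to base 2, and $[\,\cdot\,]$ is the indicator of a condition.

A *marginal function* $M$ assigns a distribution $M(i,\cdot)$ on $V$ to each $i$. HFF stores a marginal function $M^t$, a spike set $S^t$, nonnegative weights $B_H^t$ supported on $S^t$, and their sum $\alpha^t$. These represent the belief state
$$B^t(\mathbf u)=B_H^t(\mathbf u)+(1-\alpha^t)\prod_iM_H^t(i,\mathbf u_i),\qquad
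M_H^t(i,x)=\frac{M^t(i,x)-\sum_{\mathbf u:\mathbf u_i=x}B_H^t(\mathbf u)}{1-\alpha^t}.$$
The product term is omitted when $\alpha^t=1$. We write $\widehat B^{t+1}=\mathcal T_{t+1}B^t$.

An update of HFF has three parts. It first computes
$$M^{t+1}(i,x)=\sum_{\mathbf z\in V^{\hat i}}C_i^{t+1}(x\mid\mathbf z)\Big(\sum_{\mathbf v:\mathbf v_{\hat i}=\mathbf z}B_H^t(\mathbf v)+(1-\alpha^t)\prod_{j\in\hat i}M_H^t(j,\mathbf z_j)\Big).\tag{1}$$
It then selects $S^{t+1}$ by thresholding $M^{t+1}$. Finally, for $\mathbf u\in S^{t+1}$, it sets
$$B_H^{t+1}(\mathbf u)=\sum_{\mathbf v\in S^t}B^t(\mathbf v)\prod_iC_i^{t+1}(\mathbf u_i\mid\mathbf v_{\hat i}).\tag{2}$$

Of the selection rule we need only the following. It takes $O(nK)$ time and returns a product set $\prod_iU_i$ with at most $\sigma$ elements, which we take to be $V^n$ when $\sigma=K^n$.

We start from $M^0=C^0$ and $B_H^0=0$, and choose $S^0$ by the selection rule. In [1] the set $S^0$ is empty, which makes the first sum (2) vanish even when $\sigma=K^n$. Our time bound holds for either initialization.

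## 3. The almost linear time algorithm

A *network of type $(N,a,b)$* has $N$ nodes. Node $p$ has an input index $v_p$ and an output index $u_p$, both in $\{0,1\}^a$. Any two nodes $p,q$ are joined by a *wire*, whose index $w_{pq}$ is a string of $\ell_{pq}$ bits. The *width* $\ell_{pq}$ satisfies $0\le\ell_{pq}\le b$. Each node holds a real table $A_p$, and the *matrix* of the network is
$$A(u,v)=\sum_w\prod_pA_p\big(u_p,v_p,(w_{pq})_{q\ne p}\big).$$
This matrix has order $2^{Na}$. We call $s=Na+N^2b$ the *size* of the network. The number $N$ will always be a constant, and $O(\cdot)$ may depend on it.

### 3.1. Splitting a network

An array $Z(x,y,x',y')$ can be read as a matrix in several ways. We use two of them:

- $\mathrm{rk}_1(Z)$ is its rank with rows $(x,y)$ and columns $(x',y')$.
- $\mathrm{rk}_2(Z)$ is its rank with rows $(x,y')$ and columns $(x',y)$.

Two wires of width $\ell$ form the array $[x=x'][y=y']$, for which both ranks are $2^{2\ell}$.

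**Lemma 1.** *For every $\gamma\in(0,1)$ there are $c\in(0,1/2]$ and $\ell_0$ with the following property. For $\ell\ge\ell_0$ there are integer arrays $Z_1,Z_2$, indexed by $x,y,x',y'\in\{0,1\}^\ell$ and computable in $2^{O(\ell)}$ operations, such that*
$$[x=x'][y=y']=Z_1+Z_2,\qquad\mathrm{rk}_1(Z_1)\le2^{\lfloor\gamma\ell\rfloor},\qquad\mathrm{rk}_2(Z_2)\le2^{\lfloor(2-c)\ell\rfloor}.$$

PROOF. Let $m$ be least with $\binom{2m}{m}\ge2^\ell$, so that $2m=\ell+O(\log\ell)$. We construct arrays indexed by the $m$-element subsets of $\{1,\dots,2m\}$. Restricting them to $2^\ell$ of these subsets cannot increase a rank.

Work in the exterior algebra on generators $e_1,\dots,e_{2m},f_1,\dots,f_{2m}$. Products over a set are taken in increasing order, and $e_X=\prod_{i\in X}e_i$, with $f_X$ defined likewise. Define $\mathrm{sg}(X,Y)$ by $e_Xe_Y=\mathrm{sg}(X,Y)\,e_{X\cup Y}$, so that it is $0$ when $X$ and $Y$ meet. For a scalar $z$, let $F(z)$ be the array whose entry at $(x,y,x',y')$ is the coefficient of $e_{x'}f_{y'}$ in
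$$\prod_{i\in x}(e_i+zf_i)\;\prod_{i\in y}(e_i+f_i).\tag{3}$$
It is a polynomial in $z$ of degree at most $m$. We expand it at two points:
$$F(z)=\sum_jW_jz^j=\sum_iF_i\,(z-1)^i.$$

*Expansion at 0.* The product (3) equals
$$\sum_{X\subseteq x}\sum_{Y\subseteq y}\mathrm{sg}(X,x\setminus X)\,\mathrm{sg}(Y,y\setminus Y)\,z^{|x\setminus X|}\;e_X\,f_{x\setminus X}\,f_Y\,e_{y\setminus Y}.$$
Since $|x'|=m$, only terms with $|X|=|Y|$ contribute. Write this common size as $m-j$. Moving $e_{y\setminus Y}$ past the $m$ generators of type $f$ gives the sign $(-1)^{jm}$. Hence
$$W_j=(-1)^{jm}\sum_{|X|=|Y|=m-j}\phi_{XY}(x,y')\,\psi_{XY}(x',y),$$
where
$$\begin{aligned}
\phi_{XY}(x,y')&=[X\subseteq x]\,[y'=(x\setminus X)\cup Y]\;\mathrm{sg}(X,x\setminus X)\,\mathrm{sg}(x\setminus X,Y),\\
\psi_{XY}(x',y)&=[Y\subseteq y]\,[x'=X\cup(y\setminus Y)]\;\mathrm{sg}(Y,y\setminus Y)\,\mathrm{sg}(X,y\setminus Y).
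\end{aligned}$$
It follows that
$$W_0=[x=x'][y=y'],\qquad\mathrm{rk}_2(W_j)\le\binom{2m}{m-j}^2.\tag{4}$$

*Expansion at 1.* Put $g_i=e_i+f_i$. Then (3) becomes $\prod_{i\in x}(g_i+(z-1)f_i)\prod_{i\in y}g_i$. The $g_i$ anticommute and square to zero. So, whatever $x$ and $y$ are, the coefficient of $(z-1)^i$ lies in the span of the elements $f_Xg_Y$ with $|X|=i$ and $|Y|=2m-i$. Every row of $F_i$ is a coordinate projection of such a coefficient. Therefore
$$\mathrm{rk}_1(F_i)\le\binom{2m}{i}\binom{2m}{2m-i}=\binom{2m}{i}^2.\tag{5}$$

*Combining the expansions.* For $0\le k<m$ set
$$Z_1=\sum_{i\le k}(-1)^iF_i,\qquad Z_2=W_0-Z_1.$$
Since $F_i=\sum_j\binom jiW_j$, the coefficient of $W_j$ in $Z_1$ is $\sum_{i\le k}(-1)^i\binom ji$. This is $1$ for $j=0$ and $0$ for $1\le j\le k$. Thus $Z_2$ is a linear combination of the $W_j$ with $j>k$.

Let $h_2$ be the binary entropy function. Choose $\theta\in(0,1/2]$ with $2h_2(\theta/2)<\gamma$, and take $k=\lfloor\theta m\rfloor$. By (4), (5) and the standard binomial tail bounds,
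$$\mathrm{rk}_1(Z_1)\le\Big(\sum_{i\le\theta m}\binom{2m}i\Big)^2\le2^{4m\,h_2(\theta/2)},\qquad
\mathrm{rk}_2(Z_2)\le\Big(\sum_{i\le(1-\theta)m}\binom{2m}i\Big)^2\le2^{4m}e^{-2\theta^2m}.$$
As $2m=(1+o(1))\ell$ and $\log e>1$, the lemma holds with $c=\theta^2$ for all large $\ell$. The formulas above compute both arrays in $2^{O(\ell)}$ operations. □

For example, with $m=1$ and $k=0$ we get $Z_2=[x=y'][y=x']$, and both ranks in the lemma are 1. With $m=3$ and $k=1$ each wire has 20 values, and both ranks are at most 37 instead of 400.

**Lemma 2.** *For every $\gamma\in(0,1)$ there are $h$, $b_0$ and $N_0$ with the following property. Consider a network of type $(N,a,b)$ and size $s$, where $N\ge N_0$ is a power of two and $b\ge b_0$. Its matrix is a sum of $O(2^{\gamma s})$ terms. After reordering the nodes, each term is the Kronecker product of the matrices of two networks of type*
$$(N/2^{j+1},\;2^ja,\;2\cdot4^jb),$$
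*and hence of size $s/2$. The ordering and the integer $0\le j\le h$ depend on the term. All these networks can be constructed in $O(2^{2\gamma s})$ operations.*

PROOF. Take $c$ and $\ell_0$ from Lemma 1, and put $b_0=\lceil\ell_0/\gamma\rceil$. Define the *energy* of a network of type $(N,a,b)$ by
$$\Phi=\frac1{N^2}\sum_{p<q}\Big(\frac{\ell_{pq}}b\Big)^2\in\Big[0,\frac12\Big].$$
We describe one round, assuming $N\ge2/\gamma$. It writes the matrix as a sum of a constant number of *branches*. Each branch is either split as required or turned into a network of the same size and lower energy.

*Forming the branches.* Name the nodes $L_1,\dots,L_{N/2},R_1,\dots,R_{N/2}$. Fix a pair $i<j$ and consider the wires $L_iR_j$ and $L_jR_i$, of widths $\ell_1=\lambda_1b$ and $\ell_2=\lambda_2b$. Give their four ends separate indices:
$$x\text{ at }L_i,\qquad x'\text{ at }R_j,\qquad y\text{ at }L_j,\qquad y'\text{ at }R_i.$$
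To compensate, insert the factor $[x=x'][y=y']$, which we call the *link* of the pair. Note that $\mathrm{rk}_1$ separates the $L$-nodes from the $R$-nodes, while $\mathrm{rk}_2$ separates $\{L_i,R_i\}$ from $\{L_j,R_j\}$. Any array on these four indices has both ranks at most $2^{\ell_1+\ell_2}$.

We label the link *thin* or *productive*, and give it a number $\mu\le\lambda_1+\lambda_2$ such that $\mu b$ is an integer and $\mathrm{rk}_2\le2^{\mu b}$. Unless stated otherwise, $\mu=\lambda_1+\lambda_2$.

(a) If $|\lambda_1-\lambda_2|>\gamma$, keep the link and call it productive.

(b) If $|\lambda_1-\lambda_2|\le\gamma$ and $\min(\lambda_1,\lambda_2)<\gamma$, keep the link and call it thin.

(c) Otherwise let $\ell=\min(\ell_1,\ell_2)\ge\gamma b\ge\ell_0$. Apply Lemma 1 to the first $\ell$ bits of both wires, and retain the equality constraint on the remaining $|\ell_1-\ell_2|$ bits. The link becomes a sum of two arrays. The one containing $Z_1$ is thin. The one containing $Z_2$ is productive, with $\mu b=\lfloor(2-c)\ell\rfloor+|\ell_1-\ell_2|$, so that $\mu\le\lambda_1+\lambda_2-c\gamma$.

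There are fewer than $N^2/8$ pairs. Expanding all the sums from (c) therefore gives at most $2^{N^2/8}$ branches, each with one labelled link per pair.

Every thin link has $\mathrm{rk}_1\le2^{3\gamma b}$. In case (b) this follows from $\lambda_1+\lambda_2<3\gamma$, and in case (c) from $\gamma\ell+|\ell_1-\ell_2|\le2\gamma b$.

Next put $\Delta=\lambda_1^2+\lambda_2^2-\mu^2/2$, and observe that
$$\Delta=\tfrac12(\lambda_1-\lambda_2)^2+\tfrac12(\lambda_1+\lambda_2-\mu)(\lambda_1+\lambda_2+\mu).$$
So $\Delta\ge0$ for every link. For a productive link, $\Delta\ge c\gamma^2$. In case (a) the first summand gives this, since $c\le1/2$. In case (c) the second does, since $\lambda_1+\lambda_2\ge2\gamma$.

*A branch with fewer than $\gamma N^2/8$ productive links is split.* Write each link as $\sum_\tau\phi_\tau(x,y)\psi_\tau(x',y')$, with as many terms as its rank $\mathrm{rk}_1$. Fix $\tau$ for every link, and fix the index of every wire $L_iR_i$. The logarithm of the number of choices is at most
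$$3\gamma b\cdot\frac{N^2}8+2b\cdot\frac{\gamma N^2}8+b\cdot\frac N2\le\gamma N^2b\le\gamma s.$$
For each choice, nothing connects the $L$-nodes to the $R$-nodes any more.

Multiply $\phi_\tau(x,y)$ into the table of $L_j$ and sum over $y$. The index $x$ is now shared by $L_i$ and $L_j$, and we append it to the wire between them. The resulting width is at most $2b$. Treat $\psi_\tau$ in the same way on the $R$-nodes. Each choice thus gives a Kronecker product of two networks of type $(N/2,a,2b)$.

*Every other branch is merged.* Write each link as $\sum_\tau\phi_\tau(x,y')\psi_\tau(x',y)$, with $\tau$ ranging over strings of $\mu b$ bits. For each $i$, form one node from $L_i$, $R_i$ and the link factors whose indices sit at these two nodes. Sum over those indices and over the wire $L_iR_i$. The inputs of the two old nodes are concatenated, and so are their outputs.

The wire between the new nodes $i$ and $j$ consists of $\tau$ and the old wires $L_iL_j$ and $R_iR_j$. If the last two have widths $\lambda_3b$ and $\lambda_4b$, the new width is $(\mu+\lambda_3+\lambda_4)b\le4b$. The branch is therefore the matrix of a single network of type $(N/2,2a,4b)$, whose size is again $s$.

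Apply the Cauchy-Schwarz inequality to $\mu/2,\mu/2,\lambda_3,\lambda_4$. The new energy satisfies
$$\begin{aligned}
\Phi'&=\frac1{N^2}\sum_{i<j}\frac{(\mu+\lambda_3+\lambda_4)^2}4
\le\frac1{N^2}\sum_{i<j}\Big(\frac{\mu^2}2+\lambda_3^2+\lambda_4^2\Big)\\
&\le\Phi-\frac1{N^2}\sum_{i<j}\Delta\le\Phi-\frac{c\gamma^3}8.
\end{aligned}$$

*Iteration.* Repeat the round on every merged branch. Energy is nonnegative, so at most $h=\lfloor4/(c\gamma^3)\rfloor$ merges can occur in succession. The total number of branches is bounded in terms of $N$. A branch that is split after $j$ merges gives at most $2^{\gamma s}$ terms of the stated type.

It remains to bound the work. After $j$ merges the type is $(N_j,a_j,b_j)$ with $N_j=N/2^j$ and $a_j+N_jb_j=s/N_j$. The links are factored by Gaussian elimination in $2^{O(b_j)}$ operations. Each new table is computed by enumerating $O(a_j+N_jb_j)$ bits. Hence one merge, or one term of a split, costs $O(2^{\kappa s/N_j})$ for an absolute constant $\kappa\ge2$. Taking $N_0\ge2^h\kappa/\gamma$ makes this $O(2^{\gamma s})$, and also ensures $N_j\ge2/\gamma$ in every round. □

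### 3.2. Multiplying by a factored matrix

We now apply Lemma 2 recursively. The two halves of a term act on the vector one after the other, so their costs are added rather than multiplied.

**Proposition 3.** *For every $\epsilon>0$ and every sufficiently large constant power of two $N$, the matrix of a network of type $(N,a,b)$ and size $s$ can be multiplied by a vector in $O(2^{Na+\epsilon s})$ operations.*

PROOF. Fix $\gamma\in(0,1)$ with $\gamma\le\epsilon/4$, and take $h,b_0,N_0$ from Lemma 2. We may assume $b\ge b_0$, since raising $b$ to $b_0$ adds a constant to $s$. We prove by induction on $r$ that, for $N\ge2^{(h+1)r}N_0$, the cost is
$$O\big(2^{Na+(2\gamma+2^{-r})s}\big).\tag{6}$$

For $r=0$, direct summation over $u$, $v$ and $w$ costs $O(2^{2Na+N^2b})=O(2^{Na+s})$.

For $r\ge1$, apply Lemma 2 and write each term as
$$A'\otimes A''=(A'\otimes I)(I\otimes A'').$$
Applying this term takes $2^{Na/2}$ products with $A'$ and as many with $A''$. Both matrices have order $2^{Na/2}$, and come from networks of size $s/2$ with at least $N/2^{h+1}$ nodes. By induction one term costs
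$$O\big(2^{Na/2}\cdot2^{Na/2+(2\gamma+2^{1-r})s/2}\big)=O\big(2^{Na+(\gamma+2^{-r})s}\big).$$
Summing over the $O(2^{\gamma s})$ terms, and adding $O(2^{2\gamma s})$ for their construction, gives (6). Finally choose $r$ with $2^{-r}\le\epsilon/2$. □

To use this bound, we must distribute the factors of a transition matrix so that $N^2b$ is $O(\log\sigma)$, with a constant independent of $N$.

**Proposition 4.** *Fix $K$, $D$, $\beta\ge1$ and $\epsilon>0$, and let $\sigma\ge2$. Consider at most $\beta\log\sigma$ variables, each with at most $K$ values, divided into inputs $\mathbf v$, outputs $\mathbf u$ and hidden variables $\mathbf z$. Suppose that $\mathbf v$ and $\mathbf u$ each have at most $\sigma$ joint values. Let*
$$A(\mathbf u,\mathbf v)=\sum_{\mathbf z}\prod_k\varphi_k(\mathbf u,\mathbf v,\mathbf z),$$
*where there are at most $\beta\log\sigma$ factors, each given by a table on at most $D+1$ variables. Then $A$ can be multiplied by a vector in $O(\sigma^{1+\epsilon})$ operations.*

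PROOF. Let $N$ be a constant power of two, chosen below. Distribute the factors evenly among $N$ nodes. A node *needs* a variable if one of its factors depends on it. Each node needs at most $(D+1)\beta(\log\sigma)/N+O(1)$ variables.

Classify the variables by their kind, their number of values and the set of nodes that need them. There are at most $3K2^N=O(1)$ classes. Deal the members of each class to the nodes in cyclic order, and say that a node *owns* the variables it receives. From each class a node owns at most a $1/N$ fraction, plus one. This has three consequences.

- The inputs owned by a node have $O(\sigma^{1/N})$ joint values, and so do its outputs.
- A node owns at most $\beta(\log\sigma)/N+O(1)$ variables.
- A node owns at most $(D+1)\beta(\log\sigma)/N^2+O(1)$ of the variables needed by any given node.

Let the wire between two nodes carry a copy of each variable that one of them owns and the other needs. The table of a node is the product of its factors and of the indicator that all copies of its own variables are correct, summed over the hidden variables it owns. The table is zero on bit patterns that encode no value. The matrix of this network is $A$, padded with zeros.

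We may take
$$a=\frac{\log\sigma}N+O(1),\qquad b=\frac{2(D+1)\beta\lceil\log K\rceil\log\sigma}{N^2}+O(1).$$
Thus $2^{Na}=O(\sigma)$ and $s\le\Gamma\log\sigma+O(1)$, where $\Gamma=1+2(D+1)\beta\lceil\log K\rceil$ does not depend on $N$.

Choose $N\ge3\Gamma$ large enough for Proposition 3 with $\epsilon/\Gamma$ in place of $\epsilon$. The multiplication then costs $O(\sigma^{1+\epsilon})$. Filling the tables costs
$$O\big(2^{2a+Nb}K^{\beta(\log\sigma)/N}\log\sigma\big)=O(\sigma^{3\Gamma/N}\log\sigma),$$
which is within the same bound. □

The procedure applies only additions, subtractions and multiplications to the data. Its constants are rational numbers that do not depend on the data, obtained by Gaussian elimination on the small link matrices.

### 3.3. The Hybrid Factored Frontier algorithm in almost linear time

Call $i$ *free* in a nonempty spike set $\prod_iU_i$ if $|U_i|\ge2$. There are at most $\log\sigma$ free indices, and all spikes agree on the others. We store the sets $U_i$ once and address each spike by its free coordinates.

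Let $\mathcal F$ and $\mathcal F'$ be the free indices of $S^t$ and $S^{t+1}$. If $S^t$ is empty, the sums over it vanish. If either set is empty, $B_H^{t+1}=0$ and Steps 3 and 4 are skipped.

**The algorithm.** Initialize as in Section 2, and perform the following steps for $t=0,\dots,T-1$.

**Step 1:** For every $J\subseteq\mathcal F$ with $|J|\le D$, compute the marginal of $B_H^t$ on $J$. Obtain $M^{t+1}$ from (1), using the table for $J=\hat i\cap\mathcal F$ to evaluate the inner sum.

**Step 2:** Select $S^{t+1}$ by the rule of HFF.

**Step 3:** For $i\notin\mathcal F'$, let $x_i$ be the value that all new spikes have at $i$. For each $\mathbf v\in S^t$ compute
$$p(\mathbf v)=B^t(\mathbf v)\prod_{i\notin\mathcal F'}C_i^{t+1}(x_i\mid\mathbf v_{\hat i}).$$
To do so, first multiply together the tables that have the same set $\hat i\cap\mathcal F$.

**Step 4:** Use Proposition 4 to compute, for all $\mathbf u\in S^{t+1}$,
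$$B_H^{t+1}(\mathbf u)=\sum_{\mathbf v\in S^t}p(\mathbf v)\prod_{i\in\mathcal F'}C_i^{t+1}(\mathbf u_i\mid\mathbf v_{\hat i}).$$
Then compute $\alpha^{t+1}$ and $M_H^{t+1}$ from their definitions.

**End of Algorithm**

**Theorem 5.** *Fix $K$, $D$ and $\epsilon>0$. On every DBN with domain size $K$ and in-degree at most $D$, the algorithm computes the same tuples $(M^t,S^t,B_H^t,\alpha^t)$ as HFF. It is deterministic and has the following properties.*

1. *It coincides with FF for $\sigma=0$, and gives $B^t=P^t$ for $\sigma=K^n$.*
2. *Every $B^t$ is a probability distribution with marginals $M^t$. For $t\ge1$ these are also the marginals of $\widehat B^t$. Whenever $\alpha^t<1$, $M_H^t$ is a marginal function.*
3. *It uses $O(T\cdot(n+\sigma^{1+\epsilon}))$ operations, with a constant depending only on $K$, $D$ and $\epsilon$.*

PROOF. Step 1 evaluates (1), and Steps 3 and 4 together evaluate (2). Hence the outputs are those of HFF. Parts (1) and (2) are then due to [1], and we include the short argument.

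If $\sigma=0$, then $\alpha^t=0$ throughout and (1) is the FF update. If $\sigma=K^n$, then $S^t=V^n$ throughout, so (2) gives $B_H^{t+1}=\mathcal T_{t+1}B^t$. Since $B^0=P^0$, part (1) follows.

Part (2) holds at $t=0$. Assume it at time $t$. The bracket in (1) is the marginal of $B^t$ on $\hat i$, so $M^{t+1}$ gives the marginals of $\widehat B^{t+1}$. The sum (2) omits only nonnegative terms from $\widehat B^{t+1}(\mathbf u)$, and so
$$0\le B_H^{t+1}\le\widehat B^{t+1}.\tag{7}$$
Therefore the numerators defining $M_H^{t+1}(i,\cdot)$ are nonnegative and sum to $1-\alpha^{t+1}$. Substituting in the definition of $B^{t+1}$ shows that it is a distribution with marginals $M^{t+1}$.

For part (3) we may take $\sigma\ge2$ in the bounds. There are at most $(1+\log\sigma)^D$ sets $J$, and each marginal takes one pass over the spikes. After that, (1) takes constant time per variable. Step 2 takes $O(n)$ time.

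In Step 3, the product of the values $M_H^t(j,\mathbf v_j)$ over $j\notin\mathcal F$ is the same for all spikes and is computed once. Each $B^t(\mathbf v)$ then takes $O(\log\sigma)$ operations. Combining the CPTs takes constant time per variable, after which $p(\mathbf v)$ needs one lookup for each set $J$. Steps 1 to 3 thus cost $O(n+\sigma\log^{D+1}\sigma)$.

In Step 4 the inputs are the coordinates in $\mathcal F$ and the outputs are those in $\mathcal F'$. There are at most $2\log\sigma$ variables and at most $\log\sigma$ factors, each on at most $D+1$ variables. Proposition 4 with $\beta=2$ gives the cost $O(\sigma^{1+\epsilon})$. Computing $\alpha^{t+1}$ and $M_H^{t+1}$ adds $O(n+\sigma\log\sigma)$. □

With full spike sets, HFF outputs $nK+\sigma$ numbers per slice. So neither the exponent of $n$ nor the limiting exponent 1 of $\sigma$ can be lowered.

### 3.4. Error analysis

The algorithm incurs exactly the errors of HFF. To obtain a simple bound on them, note that by (7) both $B^{t+1}$ and $\widehat B^{t+1}$ dominate $B_H^{t+1}$. Hence the one step error in total variation satisfies
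$$\tfrac12\big\|B^{t+1}-\widehat B^{t+1}\big\|_1\le1-\alpha^{t+1}.\tag{8}$$
Stochastic matrices do not increase this distance, so the cumulative error is at most the sum of the one step errors.

HFF loses weight in (2) by ignoring transitions into a spike from outside $S^t$. When there are enough spikes, this loss can be removed at the same asymptotic cost.

**Proposition 6.** *Fix $K$, $D$, $\beta$ and $\epsilon>0$, and suppose $n\le\beta\log\sigma$. Replace (2) by $B_H^{t+1}(\mathbf u)=\widehat B^{t+1}(\mathbf u)$ for $\mathbf u\in S^{t+1}$. Then parts (1) to (3) of Theorem 5 still hold, with the constant also depending on $\beta$. The bound (8) becomes $\widehat B^{t+1}(V^n\setminus S^{t+1})$, which is at most its value for an HFF update from the same state.*

PROOF. Inequality (7) now holds with equality on $S^{t+1}$. This gives parts (1) and (2) as before, together with the assertions about (8). For the running time, write
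$$\widehat B^{t+1}(\mathbf u)=(\mathcal T_{t+1}B_H^t)(\mathbf u)+(1-\alpha^t)\sum_{\mathbf z\in V^n}\prod_jM_H^t(j,\mathbf z_j)\prod_iC_i^{t+1}(\mathbf u_i\mid\mathbf z_{\hat i}).$$
Steps 3 and 4 compute the first term when $B^t$ is replaced by $B_H^t$. The second term has no inputs, $n$ hidden variables and $2n$ factors. Proposition 4 computes it on all of $S^{t+1}$ in $O(\sigma^{1+\epsilon})$ operations. □

## 4. Exact inference

Taking $\sigma=K^n$ in Theorem 5 gives all the distributions $P^t$ in $O(T\cdot K^{(1+\epsilon)n})$ operations. Proposition 4 also permits observations and arcs within a slice.

**Corollary 7.** *Fix $K$, $D$ and $\epsilon>0$. Consider a DBN with $n$ hidden variables of $K$ values per slice, each having at most $D$ hidden parents in its own or the preceding slice. Suppose each slice also has $O(n)$ observed variables, each with at most $D$ hidden parents in that slice. For any observation sequence of positive probability, its likelihood and all filtered and smoothed distributions of the hidden slices can be computed exactly in $O(T\cdot K^{(1+\epsilon)n})$ operations.*

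PROOF. Let $A_t(\mathbf u,\mathbf v)$ be the probability of moving from $\mathbf v$ to $\mathbf u$ and emitting the observation at time $t$. It is a product of $O(n)$ factors, each on at most $D+1$ variables. So Proposition 4 applies, with $\sigma=K^n$, to $A_t$ and to its transpose. The forward-backward algorithm [5] uses one product with each of these per slice, and $O(nK^n)$ further operations per slice. □

## 5. Discussion

For fixed domain size and in-degree, the quadratic cost of HFF is not intrinsic to what it computes. Its marginals and spike weights can be obtained in time almost linear in their number. The same holds for exact inference, with no assumption on treewidth, mixing or the strength of the interactions.

The result is asymptotic. The number of nodes in our construction is exponential in a polynomial in $1/\epsilon$, and the hidden constant is larger still. We report no experiments and do not expect a gain at the spike counts used in [1]. The algorithm also relies on cancellation, and we have not analyzed its behavior in floating point arithmetic.

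Two questions remain. The first is whether small instances of Lemma 1, such as the one on 20 values, already give useful savings. The second is how fast $K$ and $D$ may grow with $\sigma$ before almost linear time is lost, since our bounds treat both as constants.
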